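\documentclass{llncs}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{algorithm}{Algorithm}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Hh}{{\cal H}}
\newcommand{\MX}{\mathrm{MX}}

\title{Sharp thresholds under ETH for approximate\\
  Nash equilibria with restricted supports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle
\thispagestyle{plain}

\begin{abstract}
Suppose that a bimatrix game has a Nash equilibrium that uses only
strategies from a given set, and that we want an approximate equilibrium
that does the same.
Assuming the Exponential Time Hypothesis (ETH), we determine how well
this can be done in polynomial time.
The threshold is $1/2$ for $\varepsilon$-well-supported Nash equilibria
and $(3-\sqrt5)/2$ for $\varepsilon$-Nash equilibria.
Below these constants quasi-polynomial time is necessary, even in
symmetric games.
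For symmetric games with a given equilibrium value we find the whole
trade-off between the two errors and the payoffs.
With three players, no $\varepsilon<1$ can be achieved.

We also consider well-supported equilibria of symmetric games with no
restriction on supports.
Under a non-uniform form of ETH, the promise of a symmetric equilibrium
of value~$v$ changes the threshold~$\tau$ for polynomial-size circuits to
exactly $\min(v,1-v,\tau)$.
We do not determine $\tau$ itself.
\end{abstract}

\section{Introduction}

Finding a Nash equilibrium of a bimatrix game is
PPAD-complete~\cite{DGP09,CDT09}, so it is natural to ask how good an
approximation can be found in polynomial time.
For payoffs in $[0,1]$, two notions are standard.
In an \emph{$\varepsilon$-Nash equilibrium} each player's mixed strategy
earns within $\varepsilon$ of a best response.
In an \emph{$\varepsilon$-well-supported Nash equilibrium} the same holds
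for every pure strategy that she uses.

For the first notion, Daskalakis, Mehta and Papadimitriou~\cite{DMP07}
achieved every $\varepsilon>(3-\sqrt5)/2\approx0.382$.
This was improved in~\cite{BBM10,TS08,DFM22a}, and recently to about
$0.3095$~\cite{LL26}; see~\cite{SJF26} for symmetric games.
For the second notion, Czumaj, Fasoulakis and Jurdzi\'nski~\cite{CFJ14}
achieved every $\varepsilon>1/2$ in symmetric games, and Deligkas,
Fasoulakis and Markakis~\cite{DFM22b} did so in all bimatrix games.
Every constant $\varepsilon>0$ can be reached in quasi-polynomial
time~\cite{LMM03,KS10}.
Rubinstein~\cite{Rub16} showed that such time is needed for some small
constant, under an exponential time hypothesis for PPAD.

Often an arbitrary equilibrium will not do, because some strategies are
to be avoided.
Deciding whether a game has a Nash equilibrium within a given set of
strategies is one of the classical NP-complete problems of Gilboa and
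Zemel~\cite{GZ89}; see also~\cite{CS08}.
Approximate versions of problems of this kind were shown hard under the
planted clique hypothesis by Hazan and Krauthgamer~\cite{HK11}.
Under that hypothesis, Austrin, Braverman and Chlamt\'a\v{c}~\cite{ABC13}
proved the tight bound $1/2$ for $\varepsilon$-Nash equilibria of nearly
optimal welfare.
Lower bounds under the Exponential Time Hypothesis (ETH) began with
Braverman, Ko and Weinstein~\cite{BKW15}.
For restricted supports, the strongest such bound that we know of is due
to Deligkas, Fearnley and Savani~\cite{DFS16}, and it holds for
$\varepsilon<1/8$.

In this paper we find the exact thresholds, under ETH, for the following
problem: given that an exact equilibrium exists within a set of
strategies, find an approximate one within that set.
They are $1/2$ for well-supported equilibria and $(3-\sqrt5)/2$ for
$\varepsilon$-Nash equilibria (Corollary~\ref{cor:thresholds}).
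Thus the constants of~\cite{CFJ14} and~\cite{DMP07} are both optimal for
this problem, and none of the later improvements on~\cite{DMP07} can be
made to respect a restriction on supports.
The lower bounds hold in symmetric games, whether or not the output is
required to be symmetric, and they nearly match the quasi-polynomial
running time of~\cite{LMM03}.

Both thresholds come from one result (Theorem~\ref{thm:main}).
The algorithm of~\cite{CFJ14} uses two substitutes for an equilibrium of
value~$v$.
One is a strategy that \emph{prevents exceeding}~$v$, found by linear
programming.
The other is a sample of constant size that nearly
\emph{well supports}~$v$, found by enumeration.
If the two are chosen to fit together, and the sample is played with
probability~$c$, then the Nash error, the well-supported error and the
payoff are, up to an arbitrarily small loss, no worse than
\begin{equation}
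  \label{eq:curves}
  \begin{aligned}
    \alpha_v(c) &= c(1-v)+(1-c)^2v,\\
    \beta_v(c)  &= c(1-v)+(1-c)v,\\
    \pi_v(c)    &= \big(1-(1-c)^2\big)v,
  \end{aligned}
\end{equation}
respectively.
This mixture and its Nash error are essentially those of~\cite{DMP07}.
Our contribution is the converse: under ETH, any guarantee on these three
quantities that a polynomial-time algorithm can give is matched, up to an
arbitrarily small loss, by some choice of~$c$.

For well-supported equilibria the restriction on supports can be relaxed
a great deal.
Under ETH and for every $\varepsilon<1/2$, it is hard to tell whether a
given pure equilibrium is the \emph{only} $\varepsilon$-well-supported
equilibrium, or whether there is an exact equilibrium disjoint from it
(Theorem~\ref{thm:unique}).
Under non-uniform ETH we can drop the restriction altogether.
The two relaxations of~\cite{CFJ14} give error $\min(v,1-v)+\delta$ in a
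symmetric game with a symmetric equilibrium of value~$v$.
We show that polynomial-size circuits which achieve an error below
$\min(v,1-v)$ on these games can be turned into polynomial-size circuits
which achieve the same error on \emph{all} symmetric games
(Theorem~\ref{thm:value}).
The threshold for all symmetric games remains open.
Finally, with three players and restricted supports, ETH rules out every
$\varepsilon<1$ (Theorem~\ref{thm:three}).

Our hard games encode a satisfying assignment of a formula as an
equilibrium that is spread evenly over many classes of strategies.
Each player may also guess a small set of classes, and she is paid~$1$ if
her opponent plays in it.
Every mixed strategy then splits into a concentrated part, of some
mass~$c$, and a spread part.
The concentrated part can be guessed.
If the formula is unsatisfiable, then the two spread parts earn almost
nothing against each other.
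These are exactly the two losses in~(\ref{eq:curves}).

The ingredients have a history.
Guessing strategies go back to Alth\"ofer~\cite{Alt94}, and they are
combined with a scaled adjacency matrix in~\cite{HK11,ABC13}.
Encoding blocks of about $\sqrt m$ variables in one strategy is the
birthday repetition of~\cite{AIM14}, in the partition form used
in~\cite{BPR16,DFS16}.
We avoid losing a constant factor by starting from the low-error PCP of
Moshkovitz and Raz~\cite{MR10}, by keeping the guessed sets very small,
and by paying a failed guess almost~$v$.

\section{Preliminaries}

A bimatrix game is a pair of rational matrices
$R,C\in[0,1]^{n\times n}$.
We write $N$ for the length of the input in bits, and $[n]$ for
$\{1,\dots,n\}$.
Under a profile $(x,y)$ of mixed strategies the row player earns $x^TRy$
and the column player earns $x^TCy$.
Row~$i$ earns $R_{i\bullet}y$ and column~$j$ earns $x^TC_{\bullet j}$.
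We write $x(B)$ for the probability that $x$ gives to a set~$B$.
The profile is \emph{within} $(I,J)$ if $\supp(x)\subseteq I$ and
$\supp(y)\subseteq J$, and within~$S$ if it is within $(S,S)$.
A strategy is \emph{$k$-uniform} if all its probabilities are multiples
of~$1/k$.

\begin{definition}[Approximate equilibria, quality]
  The row player's \emph{Nash error} at $(x,y)$ is
  $\max_iR_{i\bullet}y-x^TRy$, and her \emph{well-supported error} is
  $\max_iR_{i\bullet}y-\min_{i\in\supp(x)}R_{i\bullet}y$.
  The column player's errors are defined in the same way.
  The profile is an \emph{$\varepsilon$-Nash equilibrium} if both Nash
  errors are at most~$\varepsilon$, and an
  \emph{$\varepsilon$-well-supported Nash equilibrium} if both
  well-supported errors are.
  It is a \emph{Nash equilibrium} if the errors are zero.

  A profile has \emph{quality} $(\varepsilon,\varepsilon',p)$ if it is an
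  $\varepsilon$-Nash equilibrium and an $\varepsilon'$-well-supported
  Nash equilibrium, and each player earns at least~$p$.
\end{definition}

\begin{definition}[Symmetric game, value]
  A game is \emph{symmetric} if $C=R^T$; we then denote it by~$R$.
  A Nash equilibrium of the form $(x,x)$ is \emph{symmetric}, and its
  \emph{value} is $x^TRx$.
\end{definition}

\begin{definition}[Preventing exceeding, well supporting~\cite{CFJ14}]
  A strategy $y$ of the column player \emph{prevents exceeding}~$v$ if
  $R_{i\bullet}y\le v$ for all rows~$i$.
  A strategy $x$ of the row player \emph{well supports}~$v$ against~$y$
  if $R_{i\bullet}y\ge v$ for all $i\in\supp(x)$.
  The same terms apply with the players exchanged.
\end{definition}

ETH states that there is $\lambda>0$ such that satisfiability of 3-CNF
formulas with $m$ clauses cannot be decided in time
$O(2^{\lambda m})$~\cite{IPZ01}.
By \emph{non-uniform ETH} we mean that there is $\lambda>0$ such that, for
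all large~$m$, this problem needs Boolean circuits of size at
least~$2^{\lambda m}$.

We call a problem \emph{ETH-hard} if ETH implies that, for every
$\eta>0$, it cannot be solved in time $N^{O((\log N)^{1-\eta})}$.
A reduction from satisfiability that runs in time $2^{m^{1/2+o(1)}}$
proves ETH-hardness, because such an algorithm would then decide
satisfiability in time~$2^{o(m)}$.

We use the following theorem; see also its statement in~\cite{MR17}.
A \emph{label cover instance} is a bipartite multigraph $(U,W,E)$ in which
all vertices on the same side have the same positive degree, together
with an alphabet and, for each edge, a constraint on the labels of its
endpoints.

\begin{theorem}[\cite{MR10}]
  \label{thm:pcp}
  For every constant $\rho>0$ there is a polynomial-time algorithm that
  maps a 3-CNF formula with $m$ clauses to a label cover instance with
  $m^{1+o(1)}$ edges and an alphabet of constant size.
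  If the formula is satisfiable, then some labelling satisfies all edges.
  Otherwise every labelling satisfies at most a fraction $\rho$ of them.
\end{theorem}

\section{Approximating Nash equilibria with restricted supports}

The functions in~(\ref{eq:curves}) satisfy two identities that we use for
both the upper and the lower bounds:
\begin{equation}
  \label{eq:identities}
  \alpha_v(c)=c+(1-c)v-\pi_v(c),
  \qquad
  \beta_v(c)=c+(1-c)v-cv.
\end{equation}

\subsection{Strategies that mix the two relaxations}

This subsection adapts the algorithm of~\cite{DMP07}, with the sampling
argument of~\cite{CFJ14}.
Fix a game $(R,C)$, a set $I$ of rows and a set $J$ of columns.
For $v,u\in[0,1]$, $\delta>0$ and a profile $(w,w')$ within $(I,J)$, let
$\MX(v,u,w,w',\delta)$ be the following conditions on a profile $(z,z')$
within $(I,J)$:
\begin{itemize}
\item
  $z'$ prevents exceeding $v+\delta$, and $z$ prevents exceeding
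  $u+\delta$;
\item
  $w$ well supports $v-\delta$ against both $w'$ and $z'$, and $z$ well
  supports $v-\delta$ against~$w'$;
\item
  $w'$ well supports $u-\delta$ against both $w$ and $z$, and $z'$ well
  supports $u-\delta$ against~$w$.
\end{itemize}
Once $w$ and $w'$ are fixed, this is a system of linear constraints.
In particular, the requirements that $z$ and $z'$ well support a payoff
just set some of their coordinates to zero.
Put $\kappa(\delta)=\lceil2\ln(1/\delta)/\delta^2\rceil$.

\begin{proposition}
  \label{prop:feasible}
  Let $0<\delta\le1/4$, and suppose that there is a Nash equilibrium
  within $(I,J)$ with payoffs $(v,u)$.
  Then $\MX(v,u,w,w',\delta)$ has a solution for some
  $\kappa(\delta)$-uniform profile $(w,w')$ within $(I,J)$.
\end{proposition}

\begin{proof}
  Let $(x^*,y^*)$ be the equilibrium and let $k=\kappa(\delta)$.
  Draw $k$ samples from $x^*$ and $k$ from $y^*$, all independent, and let
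  $w$ and $w'$ be their empirical distributions.
  Define
  \[
  B=\{i\in\supp(x^*) : R_{i\bullet}w'<v-\delta\}.
  \]
  Each $i\in\supp(x^*)$ has $R_{i\bullet}y^*=v$, so by Hoeffding's
  inequality it lies in $B$ with probability at most
  $e^{-2\delta^2k}\le\delta^4$.
  Hence the expectation of $x^*(B)$ is at most~$\delta^4$.
  By Markov's inequality, $x^*(B)>\delta$ has probability at
  most~$\delta^3$.
  Since $w$ is independent of~$B$, its support meets $B$ with probability
  at most~$k\delta^4$.
  The same bounds hold for the analogous set $B'$ of columns.

  For $\delta\le1/4$ we have $2(\delta^3+k\delta^4)<1$, so we can fix $w$
  and $w'$ for which none of these four events occurs.
  Let $z$ be $x^*$ conditioned on avoiding~$B$, and let $z'$ be $y^*$
  conditioned on avoiding~$B'$.
  Both $w$ and $z$ well support $v-\delta$ against~$w'$, since their
  supports lie in $\supp(x^*)\setminus B$.
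  Moreover, $|R_{i\bullet}z'-R_{i\bullet}y^*|\le y^*(B')\le\delta$ for
  every row~$i$.
  Thus $z'$ prevents exceeding $v+\delta$, and $w$ well supports
  $v-\delta$ against~$z'$.
  The remaining conditions follow in the same way.
  \qed
\end{proof}

\begin{proposition}
  \label{prop:mixture}
  Let $(z,z')$ solve $\MX(v,u,w,w',\delta)$, let $c\in[0,1]$, and put
  $x=cw+(1-c)z$ and $y=cw'+(1-c)z'$.
  At $(x,y)$ the row player has Nash error at most $\alpha_v(c)+2\delta$,
  well-supported error at most $\beta_v(c)+2\delta$, and payoff at least
  $\pi_v(c)-\delta$.
  The same holds for the column player with $u$ in place of~$v$.
\end{proposition}

\begin{proof}
  Against $y$, no row earns more than $c+(1-c)v+\delta$.
  Rows in $\supp(w)$ earn at least $v-\delta$, and rows in $\supp(z)$ earn
  at least $cv-\delta$.
  Therefore every row in $\supp(x)$ earns at least $cv-\delta$, and
  \[
  x^TRy\ \ge\ cv+(1-c)cv-\delta\ =\ \pi_v(c)-\delta.
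  \]
  The bounds on the errors follow from~(\ref{eq:identities}).
  \qed
\end{proof}

\begin{algorithm}
  \label{alg:mix}
  The input is a game, sets $I$ and $J$, and rational numbers
  $v,u,c\in[0,1]$ and $\delta\in(0,1/4]$.
  \begin{enumerate}
  \item
    For every $\kappa(\delta)$-uniform profile $(w,w')$ within $(I,J)$,
    test whether $\MX(v,u,w,w',2\delta)$ has a solution $(z,z')$.
  \item
    For the first solution found, return
    $\big(cw+(1-c)z,\ cw'+(1-c)z'\big)$.
    \qed
  \end{enumerate}
\end{algorithm}

The algorithm solves at most $n^{2\kappa(\delta)}$ linear programs.
By Proposition~\ref{prop:feasible}, it returns a profile whenever some Nash
equilibrium within $(I,J)$ has payoffs within $\delta$ of $v$ and~$u$.

\begin{theorem}
  \label{thm:upper}
  For every constant $\delta>0$, if a bimatrix game has a Nash equilibrium
  within $(I,J)$, then a $(1/2+\delta)$-well-supported Nash equilibrium
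  within $(I,J)$ can be found in polynomial time.
  So can a $\big((3-\sqrt5)/2+\delta\big)$-Nash equilibrium within
  $(I,J)$.
\end{theorem}

\begin{proof}
  Fix a positive rational $\delta'\le\min(\delta/5,1/4)$.
  Run Algorithm~\ref{alg:mix} with $\delta'$ for all $v,u\in[0,1]$ that
  are multiples of~$\delta'$.
  At least one run returns a profile, and Proposition~\ref{prop:mixture}
  bounds its errors with a loss of~$4\delta'$.
  For the first claim take $c=1/2$, since $\beta_v(1/2)=1/2$ for all~$v$.
  For the second, note that $c^*=(3-\sqrt5)/2$ satisfies
  $(1-c^*)^2=c^*$.
  A rational $c\in[c^*,c^*+\delta']$ then gives
  $\alpha_v(c)\le\max\big(c,(1-c)^2\big)\le c^*+\delta'$ for all~$v$.
  \qed
\end{proof}

\subsection{Games in which mixing cannot be improved}
\label{sec:games}

The next theorem supplies the matrix on which all our hard games are
built.
Its proof is given in Section~\ref{sec:proof}.

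\begin{theorem}
  \label{thm:classes}
  For every rational constant $\sigma\in(0,1)$ there is an algorithm that,
  given a 3-CNF formula $\varphi$ with $m$ clauses, runs in time
  $2^{m^{1/2+o(1)}}$ and outputs a set $V$, a partition of $V$ into
  non-empty classes $V_1,\dots,V_q$, and a matrix
  $A\in\{0,1\}^{V\times V}$.
  The number $q$ is a power of two, $1/\sigma\le q\le m^{1/2+o(1)}$, and
  the following hold.
  \begin{enumerate}
  \item
    If $\varphi$ is satisfiable, then there are $a_i\in V_i$, for
    $i\in[q]$, such that $A_{a_ia_j}=1$ for all $i,j\in[q]$.
  \item
    If $\varphi$ is unsatisfiable, then
    $\sum_{i,j\in[q]}A_{a_ib_j}\le\sigma q^2$ for every choice of
    $a_i,b_i\in V_i$, $i\in[q]$.
  \end{enumerate}
\end{theorem}

Fix a rational $v\in(0,1)$ and a constant $\gamma<v$ such that $1/\gamma$
is a power of two.
Apply Theorem~\ref{thm:classes} with $\sigma=\gamma^4$, so that $\gamma q$
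is a positive integer.
A \emph{guess} is a set $H\subseteq[q]$ of size~$\gamma q$.
The set $\Hh$ of all guesses has at most $2^q\le2^{m^{1/2+o(1)}}$
elements.
We define the payoffs of $a\in V$ and of $H\in\Hh$ against $b\in V_j$ by
\begin{equation}
  \label{eq:payoffs}
  R_{ab}=v\,A_{ab},
  \qquad
  R_{Hb}=
  \begin{cases}
    1        & \text{if } j\in H,\\
    v-\gamma & \text{if } j\notin H.
  \end{cases}
\end{equation}
Payoffs against strategies outside $V$ will depend on the application.

\begin{proposition}
  \label{prop:yes}
  If $\varphi$ is satisfiable, then there is a strategy $x^*$ on $V$
  against which every element of $\supp(x^*)$ earns exactly~$v$, and no
  element of $V\cup\Hh$ earns more.
\end{proposition}

\begin{proof}
  Let $x^*$ be uniform on the elements $a_1,\dots,a_q$ from
  Theorem~\ref{thm:classes}.
  Each $a_i$ earns $v$, and no element of $V$ can earn more.
  Every guess earns $\gamma+(1-\gamma)(v-\gamma)\le v$.
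  \qed
\end{proof}

For a strategy $x$ on $V$, let $H_x$ be a guess that consists of the
indices of $\gamma q$ classes of largest probability under~$x$.
Let $c_x$ be the total probability of these classes.
The \emph{spread part} $\tilde x$ is the vector obtained from $x$ by
setting its entries in these classes to zero.
It has total mass $1-c_x$, and it gives each class mass at most
$1/(\gamma q)$.

\begin{lemma}
  \label{lem:spread}
  If $\varphi$ is unsatisfiable, then
  $\tilde x^TA\tilde y\le\gamma^2$ for all strategies $x,y$ on~$V$.
\end{lemma}

\begin{proof}
  Independently for all $i$ and $j$, draw $a_i$ from $x$ conditioned
  on~$V_i$ and $b_j$ from $y$ conditioned on~$V_j$.
  In a class of probability zero, choose any element.
  Then
  \[
  \tilde x^TA\tilde y
  =\sum_{i,j}\tilde x(V_i)\,\tilde y(V_j)\,\mathbb{E}\{A_{a_ib_j}\}
  \le\frac{1}{(\gamma q)^2}\,\mathbb{E}\Big\{\sum_{i,j}A_{a_ib_j}\Big\}
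  \le\frac{\sigma}{\gamma^2}=\gamma^2,
  \]
  where the last inequality is part~2 of Theorem~\ref{thm:classes}.
  \qed
\end{proof}

The following proposition is the converse of
Proposition~\ref{prop:mixture}.

\begin{proposition}
  \label{prop:no}
  Let $\varphi$ be unsatisfiable, let $x,y$ be strategies on $V$ with
  $c_x\le c_y$, and put $c=c_y$ and $H=H_y$.
  Then:
  \begin{enumerate}
  \item
    $x^TRy\le\pi_v(c)+\gamma$;
  \item
    $R_{H\bullet}y-x^TRy\ge\alpha_v(c)-2\gamma$;
  \item
    $R_{H\bullet}y-R_{a\bullet}y\ge\beta_v(c)-2\gamma$ for some
    $a\in\supp(x)$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  Both players are in their spread parts with probability
  $(1-c_x)(1-c_y)$, which is at least $(1-c)^2$.
  By Lemma~\ref{lem:spread} we get $x^TAy\le1-(1-c)^2+\gamma^2$, and
  part~1 follows.
  By~(\ref{eq:payoffs}),
  \begin{equation}
    \label{eq:guess}
    R_{H\bullet}y=c+(1-c)(v-\gamma)\ \ge\ c+(1-c)v-\gamma.
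  \end{equation}
  Together with part~1 and~(\ref{eq:identities}), this gives part~2.

  By~(\ref{eq:identities}) and~(\ref{eq:guess}), part~3 follows once we
  find $a\in\supp(x)$ with $R_{a\bullet}y\le cv+\gamma$.
  If $1-c_x\ge\gamma$, then Lemma~\ref{lem:spread} and averaging give
  $a\in\supp(\tilde x)$ with $A_{a\bullet}\tilde y\le\gamma$.
  The rest of $y$ has mass~$c$, so $R_{a\bullet}y\le v(c+\gamma)$.
  If instead $1-c_x<\gamma$, then $c>1-\gamma$, and every $a\in\supp(x)$
  satisfies $R_{a\bullet}y\le v\le cv+\gamma$.
  \qed
\end{proof}

In a symmetric game the assumption $c_x\le c_y$ costs nothing, because we
may exchange the players.

\subsection{The thresholds}

For $v\in(0,1)$, define
\[
Q_v=\big\{(\varepsilon,\varepsilon',p) :
  \varepsilon\ge\alpha_v(c),\ \varepsilon'\ge\beta_v(c),\
  p\le\pi_v(c)\text{ for some }c\in[0,1]\big\}.
\]
This is a closed subset of $\mathbb{R}^3$, since $c$ ranges over a compact
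set.

\begin{theorem}
  \label{thm:main}
  Fix a rational $v\in(0,1)$ and a triple $(\varepsilon,\varepsilon',p)$.
  Call a symmetric bimatrix game with a set $S$ of strategies a
  \emph{yes-instance} if it has a symmetric Nash equilibrium of value $v$
  within~$S$.
  \begin{enumerate}
  \item
    If $(\varepsilon,\varepsilon',p)\in Q_v$, then for every constant
    $\delta>0$ a polynomial-time algorithm finds, in every yes-instance, a
    profile within $S$ of quality
    $(\varepsilon+\delta,\varepsilon'+\delta,p-\delta)$.
  \item
    If $(\varepsilon,\varepsilon',p)\notin Q_v$, then it is ETH-hard to
    distinguish yes-instances from instances in which no profile
    within~$S$, symmetric or not, has quality
    $(\varepsilon,\varepsilon',p)$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  For part~1, run Algorithm~\ref{alg:mix} with $I=J=S$, $u=v$, a small
  enough accuracy parameter, and a rational $c$ close enough to one that
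  witnesses membership in~$Q_v$.
  The claim follows from Proposition~\ref{prop:mixture} and the continuity
  of the functions in~(\ref{eq:curves}).

  For part~2, since $Q_v$ is closed we can choose $\gamma$ so small that
  \[
  (\varepsilon+2\gamma,\ \varepsilon'+2\gamma,\ p-\gamma)\notin Q_v.
  \]
  Given $\varphi$, form the symmetric game on $V\cup\Hh$ with the
  payoffs~(\ref{eq:payoffs}), and with payoff $0$ against every guess.
  Let $S=V$.
  This takes time $2^{m^{1/2+o(1)}}$.
  If $\varphi$ is satisfiable, then we obtain a yes-instance by
  Proposition~\ref{prop:yes}.
  If it is not, and a profile within $S$ has quality
  $(\varepsilon,\varepsilon',p)$, then Proposition~\ref{prop:no} gives $c$
  with $\varepsilon\ge\alpha_v(c)-2\gamma$,
  $\varepsilon'\ge\beta_v(c)-2\gamma$ and $p\le\pi_v(c)+\gamma$.
  This contradicts the choice of~$\gamma$.
  \qed
\end{proof}

We say that a problem has \emph{threshold} $t$ if it is solvable in
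polynomial time for every constant $\varepsilon>t$ and is ETH-hard for
every constant $\varepsilon<t$.

\begin{corollary}
  \label{cor:thresholds}
  Given that a bimatrix game has a Nash equilibrium within specified sets
  of strategies, finding an $\varepsilon$-well-supported Nash equilibrium
  within them has threshold $1/2$, and finding an $\varepsilon$-Nash
  equilibrium within them has threshold $(3-\sqrt5)/2$.
  The thresholds are the same for symmetric games.
  For the yes-instances of Theorem~\ref{thm:main} they are, respectively,
  \[
  \min(v,1-v)
  \qquad\text{and}\qquad
  f(v)=
  \begin{cases}
    v                  & \text{if } v\le1/3,\\
    (1-v)(5v-1)/(4v)   & \text{if } v\ge1/3.
  \end{cases}
  \]
\end{corollary}

\begin{proof}
  The minimum of the affine function $\beta_v$ on $[0,1]$ is
  $\min(v,1-v)$.
  The minimum of $\alpha_v$ is attained at
  $1-c=\min\big(1,(1-v)/(2v)\big)$, and it equals~$f(v)$.
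  The last claim is therefore Theorem~\ref{thm:main} for the triples
  $(1,\varepsilon,0)$ and $(\varepsilon,1,0)$; for rational $\varepsilon$
  a search algorithm solves the distinguishing problem, because its output
  can be checked.
  The other lower bounds follow by taking $v=1/2$, and by taking a rational
  $v$ close to $1/\sqrt5$, where $f(1/\sqrt5)=(3-\sqrt5)/2$.
  The matching upper bounds are Theorem~\ref{thm:upper}.
  \qed
\end{proof}

For every constant $\varepsilon>0$, both problems can be solved in time
$N^{O(\log N)}$, since the samples of~\cite{LMM03,KS10} stay within the
support of the equilibrium.
The lower bound on the running time is thus nearly optimal too.

\subsection{Games in which the guesses may be played}

So far the guesses have served only as deviations.
For well-supported equilibria we can allow the players to use them.
In this subsection $0\le\varepsilon<\min(v,1-v)$, and $\gamma$ is so small
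that $\min(v,1-v)-2\gamma>\varepsilon$.

\begin{proposition}
  \label{prop:avoid}
  Let $R$ be a symmetric game on a disjoint union $V\cup T$, with $T$
  non-empty.
  Suppose that the elements of $V$ have the payoffs~(\ref{eq:payoffs})
  against~$V$ and earn $0$ against~$T$.
  Suppose also that, for every guess $H$ and every strategy $y_T$ on~$T$,
  some $t\in T$ has the payoffs of $H$ against $V$ and earns more than
  $\varepsilon$ against~$y_T$.
  If $\varphi$ is unsatisfiable, then every $\varepsilon$-well-supported
  Nash equilibrium is within~$T$.
\end{proposition}

\begin{proof}
  Let $(x,y)$ be a profile that is not within~$T$.
  Write $x_V$, $y_V$ and $y_T$ for the conditional strategies, chosen
  arbitrarily if the condition has probability zero.

  Suppose first that $x(V)$ and $y(V)$ are both positive.
  After exchanging the players if necessary, Proposition~\ref{prop:no}
  applied to $(x_V,y_V)$ gives $a\in\supp(x)\cap V$ and a guess $H$ such
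  that
  \[
  R_{H\bullet}y_V-R_{a\bullet}y_V\ \ge\ \min(v,1-v)-2\gamma\ >\
  \varepsilon.
  \]
  Otherwise we may assume that $x(V)>0=y(V)$, and we take any
  $a\in\supp(x)\cap V$ and any guess~$H$.

  In both cases choose $t\in T$ for $H$ and $y_T$ as in the statement.
  Then
  \[
  R_{t\bullet}y-R_{a\bullet}y
  = y(V)\big(R_{H\bullet}y_V-R_{a\bullet}y_V\big)
    +y(T)\,R_{t\bullet}y_T\ >\ \varepsilon,
  \]
  so $(x,y)$ is not an $\varepsilon$-well-supported Nash equilibrium.
  \qed
\end{proof}

\begin{theorem}
  \label{thm:unique}
  Let $0\le\varepsilon<1/2$.
  The following problems on symmetric bimatrix games are ETH-hard.
  \begin{enumerate}
  \item
    Given a pure Nash equilibrium $(s,s)$, distinguish games that have a
    symmetric Nash equilibrium not using $s$ from games in which $(s,s)$
    is the only $\varepsilon$-well-supported Nash equilibrium.
  \item
    For a fixed rational $\theta$ with $\varepsilon<\theta<1/2$,
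    distinguish games that have a symmetric Nash equilibrium of value
    $1-\theta$ from games in which every $\varepsilon$-well-supported Nash
    equilibrium pays both players~$\theta$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  For part~1 take $v=1/2$ and $T=\Hh\cup\{s\}$.
  Against $V$ use~(\ref{eq:payoffs}), and let $s$ earn~$0$.
  Against every element of $T$, let the elements of $V$ earn~$0$, the
  guesses $1/2$, and $s$ earn~$1$.
  Then $(s,s)$ is a Nash equilibrium.
  If $\varphi$ is satisfiable, then $(x^*,x^*)$ from
  Proposition~\ref{prop:yes} is another one, and it does not use~$s$.
  If not, then every $\varepsilon$-well-supported Nash equilibrium is
  within $T$ by Proposition~\ref{prop:avoid}.
  Against $T$ every guess earns $1/2$ less than~$s$, so only $s$ is used.

  For part~2 take $v=1-\theta$ and $T=\Hh$.
  Against $T$, let the elements of $V$ earn $0$ and the guesses
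  earn~$\theta$.
  Propositions~\ref{prop:yes} and~\ref{prop:avoid} give the claim.
  \qed
\end{proof}

Neither the bound $\varepsilon<1/2$ in part~1 nor the bound
$\varepsilon<\theta$ in part~2 can be raised.
For $\varepsilon>1/2$, the first problem is solved by
Theorem~\ref{thm:upper} with $s$ forbidden.
For $\varepsilon>\theta$, the second is solved by Algorithm~\ref{alg:mix}
with $c=1$, which is the sampling step of~\cite{CFJ14}.

We now remove all constraints on the output.
Let $\tau$ be the infimum of those $\varepsilon\ge0$ for which
polynomial-size circuits find an $\varepsilon$-well-supported Nash
equilibrium in every symmetric bimatrix game.
Let $\tau(v)$ be the same infimum when the circuits need only succeed on
games that have a symmetric Nash equilibrium of value~$v$.

\begin{theorem}
  \label{thm:value}
  Under non-uniform ETH, $\tau(v)=\min(v,1-v,\tau)$ for every rational
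  $v\in(0,1)$.
\end{theorem}

\begin{proof}
  Clearly $\tau(v)\le\tau$, and $\tau(v)\le\min(v,1-v)$ by
  Theorem~\ref{thm:main} with all strategies allowed.
  It remains to show that $\tau\le\varepsilon$ for every rational
  $\varepsilon$ with $\tau(v)<\varepsilon<\min(v,1-v)$.
  Fix such an $\varepsilon$, and fix polynomial-size circuits that achieve
  it on games with a symmetric equilibrium of value~$v$.

  Let $N$ be large and let $m=\lceil(\log N)^{3/2}\rceil$.
  Consider a symmetric game $G$ of length $N$ with $n$ strategies.
  If some $y$ prevents exceeding $\varepsilon$ in~$G$, then a linear
  program finds it, and $(y,y)$ is an $\varepsilon$-well-supported Nash
  equilibrium~\cite{CFJ14}.
  Let ${\cal G}$ be the set of the remaining games of length~$N$; we may
  assume that it is non-empty.

  For $G\in{\cal G}$ and a formula $\varphi$ with $m$ clauses, define a
  symmetric game on $V\cup T$, where $T=\Hh\times[n]$.
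  The elements of $V$ have the payoffs~(\ref{eq:payoffs}) against $V$ and
  earn $0$ against~$T$.
  The strategy $(H,g)$ has the payoffs of $H$ against~$V$, and it earns
  $G_{gg'}$ against $(H',g')$.
  Since $2^{m^{1/2+o(1)}}=N^{o(1)}$, this game can be built in time
  polynomial in~$N$.
  It meets the hypotheses of Proposition~\ref{prop:avoid} because
  $G\in{\cal G}$.
  Run the circuits on it.
  There are three outcomes, and we can tell in polynomial time which one
  has occurred.
  \begin{enumerate}
  \item
    The output is an $\varepsilon$-well-supported Nash equilibrium
    within~$T$.
    Its marginals on $[n]$ are then an $\varepsilon$-well-supported Nash
    equilibrium of~$G$.
    We say that $\varphi$ \emph{solves}~$G$.
  \item
    The output is an $\varepsilon$-well-supported Nash equilibrium that is
    not within~$T$.
    Then $\varphi$ is satisfiable, by Proposition~\ref{prop:avoid}.
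  \item
    The output is not an $\varepsilon$-well-supported Nash equilibrium.
    Then the game has no symmetric equilibrium of value~$v$, so $\varphi$
    is unsatisfiable, by Proposition~\ref{prop:yes}.
  \end{enumerate}
  In the last two cases we say that $G$ \emph{decides}~$\varphi$.

  By the minimax theorem, either some distribution on ${\cal G}$ decides
  each formula with probability at least $1/2$, or some distribution on
  formulas solves each $G\in{\cal G}$ with probability at least~$1/2$.
  Suppose that the first holds.
  There are $2^{O(m\log m)}$ formulas, so by sampling and the union bound
  there is a list of $O(m\log m)$ games such that each formula is decided
  by one of them.
  With this list built in, a circuit of size
  $N^{O(1)}=2^{O(m^{2/3})}$ decides satisfiability of all formulas with $m$
  clauses.
  For large $N$ this contradicts non-uniform ETH.

  Hence the second alternative holds.
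  Since $|{\cal G}|\le2^N$, there is a list of $N+1$ formulas such that
  each $G\in{\cal G}$ is solved by one of them.
  With this list built in, a circuit of polynomial size finds an
  $\varepsilon$-well-supported Nash equilibrium in every symmetric game of
  length~$N$.
  \qed
\end{proof}

\begin{remark}
  If $\tau>0$, then Theorem~\ref{thm:value} shows that the guarantee
  $\min(v,1-v)$ of~\cite{CFJ14} is optimal for all rational $v$ close
  enough to $0$ or~$1$.
  Rubinstein~\cite{Rub16} reduces End-of-Line instances of size $m$, in
  time $2^{m^{1/2+o(1)}}$, to finding an $\varepsilon_0$-Nash equilibrium
  of a bimatrix game $(R,C)$, for a constant $\varepsilon_0>0$.
  In von Neumann's symmetrization (see~\cite{GKT50}), the strategy $(i,j)$
  earns $(R_{ij'}+C_{i'j})/2$ against $(i',j')$.
  In any $\varepsilon$-Nash equilibrium of that game, the first player's
  distribution of $i$ and the second player's distribution of $j'$ form a
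  $2\varepsilon$-Nash equilibrium of $(R,C)$.
  So $\tau\ge\varepsilon_0/2$ unless End-of-Line has circuits of size
  $2^{m^{1/2+o(1)}}$.
\end{remark}

\subsection{Games with three players}

The definitions of Section~2 extend to three players in the usual way.
Such a game is symmetric if all players have the same payoff function and
it is unchanged when the two opponents are exchanged.
Without restrictions on supports, conditional hardness for every
$\varepsilon<1$ is known when the number of players is a large enough
constant~\cite{DLWZ26}.
With restrictions, three players suffice.

\begin{theorem}
  \label{thm:three}
  For every $\varepsilon\in[0,1)$, it is ETH-hard to distinguish symmetric
  three-player games that have a symmetric Nash equilibrium within a given
  set~$S$ from those that have no $\varepsilon$-Nash equilibrium
  within~$S$.
\end{theorem}

\begin{proof}
  Choose $\gamma$ with $1-5\gamma>\varepsilon$, and take $V$, $A$ and
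  $\Hh$ as in Section~\ref{sec:games}.
  The strategies are $V\cup(\Hh\times\Hh)$, and $S=V$.
  Every element of $V$ always earns~$4\gamma$.
  Against $a\in V_i$ and $b\in V_j$, a pair $(H,H')$ earns $1$ if
  $A_{ab}A_{ba}=0$ or if $\{i,j\}$ meets $H\cup H'$.
  In all other cases it earns~$0$.

  If $\varphi$ is satisfiable, let all players play uniformly on
  $a_1,\dots,a_q$.
  Every pair then earns at most $4\gamma$, so this is a Nash equilibrium.
  Suppose that $\varphi$ is unsatisfiable and that two players use
  strategies $x$ and $y$ on~$V$.
  By Lemma~\ref{lem:spread}, the pair $(H_x,H_y)$ earns at least
  $1-\tilde x^TA\tilde y\ge1-\gamma^2$.
  If the third player also plays in~$V$, then her Nash error is at least
  $1-5\gamma>\varepsilon$.
  \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:classes}}
\label{sec:proof}

We split each side of a label cover instance into $q$ blocks, so that
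almost every pair of blocks carries at least half of its share of the
edges.
An element of $V_i$ will be a labelling of the $i$th block on each side.

Apply Theorem~\ref{thm:pcp} with $\rho=\sigma/16$.
Let $(U,W,E)$ be the resulting multigraph and put $L=\max(|U|,|W|)$, so
that $L\le m^{1+o(1)}$.

Suppose first that $\min(|U|,|W|)<\sqrt L$ or that $\rho\sqrt L<2/\sigma$.
We try all labellings of the smaller side, and for each we check whether
every vertex on the other side has a label that satisfies all its edges.
This decides $\varphi$ in time $2^{O(\sqrt L)}m^{O(1)}$.
We then let $q$ be the least power of two that is at least $1/\sigma$, and
we output $q$ classes of one element each.
All entries of $A$ are $1$ if $\varphi$ is satisfiable, and $0$ otherwise.

In the remaining case, let $q$ be the largest power of two that is at most
$\rho\sqrt L$.
Then $q>\rho\sqrt L/2\ge1/\sigma$.
Choose maps $h:U\to[q]$ and $h':W\to[q]$ independently, each from a family
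of polynomial size whose values are uniform and pairwise independent.
Truncated affine maps over a field of characteristic two form such a
family.
Put $U_i=h^{-1}(i)$ and $W_j=(h')^{-1}(j)$, and let $Z_{ij}$ be the
fraction of all edges that join $U_i$ to~$W_j$.
The expectation of $Z_{ij}$ is~$q^{-2}$.

To bound its variance, consider two independent uniformly random edges.
By regularity, they share their endpoint in $U$ with probability $1/|U|$,
and their endpoint in $W$ with probability $1/|W|$.
Hence they share both with probability at most~$1/L$.
Two fixed edges both join $U_i$ to $W_j$ with probability $q^{-4}$,
$q^{-3}$ or $q^{-2}$, according to whether they share zero, one or two
endpoints.
Since $|U|,|W|\ge\sqrt L$, we obtain
\[
\mathrm{Var}\{Z_{ij}\}
\ \le\ \frac{2}{q^3\sqrt L}+\frac{1}{q^2L}
\ \le\ \frac{2\rho+\rho^2}{q^4}
\ \le\ \frac{3\rho}{q^4}.
\]
By Chebyshev's inequality, $Z_{ij}<1/(2q^2)$ has probability at
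most~$12\rho$.

Call a block \emph{large} if it has more than $L/(\rho q)$ vertices.
By Markov's inequality, each block is large with probability at
most~$\rho$.
Call a pair $(i,j)$ \emph{bad} if $Z_{ij}<1/(2q^2)$, or $U_i$ is large, or
$W_j$ is large.
The expected number of bad pairs is at most $14\rho q^2$.
By trying all $h$ and $h'$, we find in polynomial time a choice with at
most that many.

Let $V_i$ consist of all labellings of $U_i$ and $W_i$, where a large
block is left unlabelled.
We tag each labelling with $i$, so that the classes are disjoint.
The alphabet has constant size and $L/(\rho q)\le2\sqrt L/\rho^2$, so
$1\le|V_i|\le2^{O(\sqrt L)}$.
For $a\in V_i$ and $b\in V_j$, put $A_{ab}=1$ if $(i,j)$ is bad, or if the
labels that $a$ gives to $U_i$ and $b$ gives to $W_j$ satisfy all edges
between these two blocks.
Otherwise put $A_{ab}=0$.
The whole construction takes time $2^{m^{1/2+o(1)}}$.

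If $\varphi$ is satisfiable, then the restrictions $a_i\in V_i$ of a
labelling that satisfies all edges have $A_{a_ia_j}=1$ for all $i$
and~$j$.

Finally, let $\varphi$ be unsatisfiable and let $a_i,b_i\in V_i$ for
$i\in[q]$.
Label each $U_i$ according to $a_i$ and each $W_j$ according to~$b_j$, and
label the large blocks arbitrarily.
This is one labelling of the whole instance, so it satisfies at most a
fraction $\rho$ of the edges.
Every pair $(i,j)$ that is not bad and has $A_{a_ib_j}=1$ accounts for a
fraction at least $1/(2q^2)$ of the edges, all of them satisfied.
Different pairs account for disjoint sets of edges, so there are at most
$2\rho q^2$ such pairs.
Adding the bad pairs, we conclude that
\[
\sum_{i,j\in[q]}A_{a_ib_j}\ \le\ 2\rho q^2+14\rho q^2\ =\ \sigma q^2,
\]
as required.
\qed

\end{document}
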